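# On the Universality of Networks of Group Equivariant Non-Expansive Operators Built from Permutants and Symmetric Functions

Claude

*Autonomous unpublished manuscript*

Conti, Frosini and Quercioli conjectured that permutants and symmetric functions suffice to approximate every Group Equivariant Non-Expansive Operator (GENEO) when the group acts transitively on a finite set. We allow their construction to be iterated in networks of any depth and width, and determine all the transitive groups for which these networks are universal. They are exactly the groups obtained from a point by direct products, wreath products with symmetric groups, and enlargements that change no point stabilizer. For such a group on $n$ points, depth $2\log_2 n$ is enough. For every other transitive group no depth is enough, and if the group is 2-closed, some GENEO with values in $[0,1]$ has distance at least $1/4$ from every network. In particular, the only universal primitive groups are the symmetric groups and the cyclic groups of prime order.

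**Keywords:** GENEO, permutant, symmetric function, universal approximation, permutation group, bisimulation

## 1. INTRODUCTION

Group equivariant non-expansive operators (GENEOs) were proposed by Bergomi et al. (2019) as components for networks whose symmetry and stability are guaranteed by design. This program needs a dense supply of GENEOs that can be built without running through the whole equivariance group. Permutants provide such constructions (Camporesi et al., 2018). For transitive actions on finite sets, their weighted versions produce every linear GENEO (Bocchi et al., 2023; Conti et al., 2026).

Conti et al. (2022) obtained non-linear GENEOs by evaluating a symmetric function along a permutant. They conjectured that every GENEO of a finite transitive action can be approximated by their technique. Since these operators are meant to be assembled into networks, we read the conjecture generously. We admit any number of layers and channels, several permutants in each layer, and arbitrary symmetric functions, provided that each layer is non-expansive.

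Our main result (Theorem 5.6) classifies the transitive groups for which these networks approximate every GENEO. They are the transitive members of a class $\mathcal W$ generated by three elementary operations. Inside $\mathcal W$, logarithmic depth suffices, with order statistics as the only symmetric functions. Outside $\mathcal W$ the conjecture fails at every depth. For the symmetries of a pentagon, of a periodic square image, or of a matrix with exchangeable rows and columns, the unavoidable error is at least $1/4$, apart from a few small sizes. By comparison, the constant operator $1/2$ has error at most $1/2$.

The closest earlier results concern equivariant networks without a Lipschitz constraint. These are universal for the symmetric group (Segol and Lipman, 2020), and for any finite group if hidden signals may be defined on the group itself (Ravanbakhsh, 2020). Maron et al. (2019) asked which groups admit universal invariant networks whose hidden signals stay on the original domain. They proved that 2-closedness is necessary, and Pál (2026) showed that it is not sufficient. Pacini et al. (2025) reduced universality of deep networks to a separation property. We solve the equivariant, non-expansive counterpart of this classification problem for all transitive groups. Separation does not decide it, as Example 6.3 shows. In the absence of symmetry, networks with non-expansive layers are known to be universal (Anil et al., 2019).

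Some of our tools are adapted from elsewhere. The distances of section 3 are max-norm relatives of those in Chuang and Jegelka (2022) and Böker et al. (2023), and rest on the idea of a bijective game (Hella, 1996). Our approximating operator is the extension formula of McShane (1934). Recursive matching along a tree, used in section 5, is familiar from isomorphism testing with lists (Klavík et al., 2021).

The main new step is in section 4, where universality is shown to force a rigid geometry on the orbits of the point stabilizers. It is inspired by the theorems of Vorob'ev (1962) and Beeri et al. (1983), in which local consistency implies global consistency only in the absence of cycles. A different Hall-type property of permutation groups was classified by Ku and Wong (2009). Our proof does not use the classification of finite simple groups.

Section 2 fixes the setting. Section 3 computes the distance from a GENEO to the networks of a given depth. Section 4 derives the geometric consequences of universality, and section 5 completes the classification. Section 6 gives examples.

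## 2. MATHEMATICAL SETTING

Let $X$ be a set with $n$ points and $G$ a group of permutations of $X$. Unless we say otherwise, $G$ is transitive. We write $G_u$ for the stabilizer of $u$, $G_{uv}$ for $G_u\cap G_v$, and $G_u(w)$ for the orbit of $w$ under $G_u$.

An **orbital** is an orbit $O$ of $G$ on $X\times X$. The sets $O(u):=\{w:(u,w)\in O\}$ are the orbits of $G_u$. The **2-closure** of $G$ is the group of all permutations preserving each orbital, and $G$ is **2-closed** if it equals its 2-closure.

Let $T$ be the centralizer of $G$ in the symmetric group of $X$. Its non-identity elements have no fixed points, and the orbit $Tu$ is the set of fixed points of $G_u$ (Dixon and Mortimer, 1996, Theorem 4.2A). We call $[u]:=Tu$ the **fiber** of $u$. Thus $[u]=[w]$ if and only if $G_u=G_w$. The graph of each $\tau\in T$ is an orbital.

We use Hall's marriage theorem, and König's theorem that a regular bipartite multigraph of positive degree has a perfect matching.

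### 2.1. Group Equivariant Non-Expansive Operators

Let $\Phi_c$ be the set of all signals $\varphi:X\to[0,1]^c$, and put $\Phi:=\Phi_1$. All norms are max-norms, taken over points and channels.

**Definition 2.1.** A **GENEO** is a map $F:\Phi_c\to\mathbb R^X$ such that $F(\varphi\circ g)=F(\varphi)\circ g$ and $\|F(\varphi)-F(\psi)\|\le\|\varphi-\psi\|$ for all $\varphi,\psi\in\Phi_c$ and $g\in G$. The distance between two operators is $D(F,F'):=\sup_\varphi\|F(\varphi)-F'(\varphi)\|$.

For signals $\varphi,\psi$ and points $u,v$, set
$$d(\varphi,u;\psi,v):=\min\{\|\varphi-\psi\circ g\| : g\in G,\ gu=v\}.$$

**Remark 2.2.** Every GENEO satisfies $|F(\varphi)(u)-F(\psi)(v)|\le d(\varphi,u;\psi,v)$. For fixed $\psi$ and $v$, the formula $F_{\psi,v}(\varphi)(u):=d(\varphi,u;\psi,v)$ defines a GENEO with values in $[0,1]$.

### 2.2. Permutant Networks

A **permutant** is a set $H$ of permutations of $X$ with $gHg^{-1}=H$ for all $g\in G$.

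**Definition 2.3.** Let $U\subseteq\mathbb R^a$. A **layer** is a non-expansive map $\Lambda:U^X\to(\mathbb R^b)^X$ of the form
$$\Lambda(\varphi)(u)=\mathcal S\big((\varphi(hu))_{h\in H_1};\dots;(\varphi(hu))_{h\in H_k}\big),$$
where the $H_i$ are permutants and $\mathcal S$ is symmetric in each of its $k$ lists of arguments. It is **pointwise** if $\Lambda(\varphi)(u)$ depends only on $\varphi(u)$. A **network** is a composition of layers mapping $\Phi_c$ to $\mathbb R^X$. Its **depth** is the number of layers that are not pointwise. The group $G$ is **universal** if networks are dense, with respect to $D$, in the GENEOs on $\Phi$.

The GENEOs $\mathcal S_H$ of Conti et al. (2022) are layers with $a=b=k=1$.

**Proposition 2.4.** *A non-expansive map $\Lambda:U^X\to(\mathbb R^b)^X$ is a layer if and only if $\Lambda(\varphi)(u)$ is a function, independent of $u$, of the multisets of values of $\varphi$ on the sets $O(u)$, indexed by the orbitals $O$.*

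*Proof:* For a permutant $H$, the number $|\{h\in H:hu=w\}|$ depends only on the orbital of $(u,w)$. This proves necessity. Conversely, let $H_O$ be the set of permutations whose graph lies in $O$. It is a permutant, non-empty by König's theorem. The list $(hu)_{h\in H_O}$ consists of the points of $O(u)$, each repeated the same number of times. ∎

In particular, every non-expansive equivariant affine map is a layer. So is the **order statistic** $M_{O,k}$, where $M_{O,k}(\varphi)(u)$ is the $k$-th smallest value of a scalar signal $\varphi$ on $O(u)$. It has the form $\mathcal S_{H_O}$ for a non-expansive symmetric function $\mathcal S$. Layers placed in parallel form a layer, and so do copies of a channel. We call a network **elementary** if it uses only order statistics and pointwise maxima, minima, absolute values and additions of constants.

**Definition 2.5.** A permutation $\pi$ of $X$ is a **$(u,v)$-matching** if $(u,w)$ and $(v,\pi w)$ lie in the same orbital for every $w$. Equivalently, $\pi(O(u))=O(v)$ for every orbital $O$.

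Every $g\in G$ with $gu=v$ is a $(u,v)$-matching. Every $(u,v)$-matching satisfies $\pi(\tau u)=\tau v$ for $\tau\in T$. By Proposition 2.4 it also satisfies
$$\Lambda(\psi\circ\pi)(u)=\Lambda(\psi)(v)\tag{2.1}$$
for every layer $\Lambda$. In particular, networks are GENEOs.

## 3. APPROXIMATING GENEOS WITH PERMUTANT NETWORKS

Define $\delta_0(\varphi,u;\psi,v):=\|\varphi(u)-\psi(v)\|$ and
$$\delta_{t+1}(\varphi,u;\psi,v):=\min_\pi\max_{w\in X}\delta_t(\varphi,w;\psi,\pi w),$$
where $\pi$ ranges over the $(u,v)$-matchings. Then $\delta_t\le\delta_{t+1}$, since $\pi u=v$. Choosing $\pi$ in $G$ gives $\delta_t\le d$ by induction.

**Theorem 3.1.** *The distance from a GENEO $F$ to the set of networks of depth at most $t$ equals $\eta/2$, where*
$$\eta:=\sup_{\varphi,u,\psi,v}\big(|F(\varphi)(u)-F(\psi)(v)|-\delta_t(\varphi,u;\psi,v)\big).$$
*The same holds for elementary networks.*

*Proof:* Every composition $F'$ of layers, of depth at most $t$, satisfies
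$$\|F'(\varphi)(u)-F'(\psi)(v)\|\le\delta_t(\varphi,u;\psi,v).\tag{3.1}$$
Indeed, pointwise layers preserve this inequality. For any layer $\Lambda$ and any $(u,v)$-matching $\pi$, (2.1) gives
$$\|\Lambda(F'\varphi)(u)-\Lambda(F'\psi)(v)\|\le\max_w\|F'(\varphi)(w)-F'(\psi)(\pi w)\|,$$
which is the inductive step. From (3.1) we obtain $2D(F,F')\ge\eta$.

For the other inequality, put $E^t_{\psi,v}(\varphi)(u):=\delta_t(\varphi,u;\psi,v)$. Fix $s\in\mathbb R$ and join $w\in O(u)$ to $a\in O(v)$ when $\delta_t(\varphi,w;\psi,a)\le s$. By Hall's theorem, there is a perfect matching if and only if each $A\subseteq O(v)$ has at least $|A|$ neighbors. Hence
$$E^{t+1}_{\psi,v}=\max_O\ \max_{\emptyset\ne A\subseteq O(v)}M_{O,|A|}\circ\min_{a\in A}E^t_{\psi,a},$$
and $E^t_{\psi,v}$ is an elementary network of depth at most $t$. So is
$$F':=\frac\eta2+\min_{\psi\in\Psi,\ v\in X}\big(F(\psi)(v)+E^t_{\psi,v}\big),$$
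where $\Psi$ is a finite $\varepsilon$-net of $\Phi_c$. At $(\varphi,u)$, each term of the minimum is at least $F(\varphi)(u)-\eta$. A term with $v=u$ and $\|\varphi-\psi\|\le\varepsilon$ is at most $F(\varphi)(u)+2\varepsilon$. Thus $D(F,F')\le\eta/2+2\varepsilon$. ∎

**Definition 3.2.** For $R\subseteq X\times X$, let $R^{(0)}:=R$, and let $R^{(t+1)}$ be the set of pairs $(u,v)$ for which $R^{(t)}$ contains the graph of a $(u,v)$-matching. We call $R$ a **bisimulation** if $R^{(1)}=R$. A subset of $X\times X$ is **closed** if its complement is a bisimulation.

The sets $R^{(t)}$ decrease with $t$ and contain every bisimulation contained in $R$. Any union of graphs of elements of $G$ is a bisimulation. For fixed $\varphi,\psi$, if $R$ is the set of pairs where $\delta_0\le s$, then $R^{(t)}$ is the set of pairs where $\delta_t\le s$.

**Definition 3.3.** The group $G$ has **property (P)** if the following holds. Let $I_1,I_2,J_1,J_2\subseteq X$ satisfy $I_1\cap I_2=J_1\cap J_2=\emptyset$. If a closed set contains $I_1\times J_1$ and $I_2\times J_2$ but not $(x,x)$, then the graph of some $g\in G_x$ misses both rectangles.

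**Proposition 3.4.** *A universal group is 2-closed and has property (P). If (P) fails, some GENEO $F:\Phi\to\Phi$ has distance at least $1/4$ from every network.*

*Proof:* Suppose that $\sigma\notin G$ preserves all orbitals. Its graph is a bisimulation. Take an injective $\psi\in\Phi$ and $\varphi:=\psi\circ\sigma$. Then $\delta_t(\varphi,u;\psi,\sigma u)=0$ for all $t$, while $d(\varphi,u;\psi,\sigma u)>0$. By Theorem 3.1, $F_{\psi,\sigma u}$ is not a limit of networks.

Suppose next that (P) fails, with data as in Definition 3.3. Let $\varphi$ equal $1$ on $I_1$, $0$ on $I_2$, and $1/2$ elsewhere. Let $\psi$ equal $0$ on $J_1$, $1$ on $J_2$, and $1/2$ elsewhere. Then $|\varphi(u)-\psi(v)|$ equals $1$ on the two rectangles and is at most $1/2$ outside them. Therefore $d(\varphi,x;\psi,x)=1$, while $\delta_t(\varphi,x;\psi,x)\le1/2$ for all $t$. Apply Theorem 3.1 to $F_{\psi,x}$. ∎

## 4. BUILDING A GEOMETRY FROM THE ORBITS OF THE STABILIZERS

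Throughout this section $G$ has property (P).

A **cell** is an orbit $G_u(w)$ with more than one point, that is, with $[u]\ne[w]$. It is **minimal** if it contains no other cell, whatever the stabilizer defining that cell. Both $G$ and $T$ permute the minimal cells. Every cell $G_u(w)$ is a union of minimal cells, since it contains one together with all its $G_u$-translates.

The **rows** and **columns** of $N\subseteq X\times X$ are the first and second coordinates of its elements. We put $TN:=\{(\tau u,\tau v):\tau\in T,\ (u,v)\in N\}$.

### 4.1. Closed Sets

**Lemma 4.1.**

*(a) For $z\in X$ and $Z\subseteq X$, let $N(z,Z)$ be the set of pairs $(u,v)$ such that every $g\in G$ with $gu=v$ satisfies $gz\in Z$. This set is closed and contains $\{z\}\times Z$. If it contains $(u,v)$, then $Z$ contains a $G_v$-orbit of size $|G_u(z)|$.*

*(b) The union of two closed sets with no common row and no common column is closed.*

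*(c) Let $N=TN$. Suppose that for each minimal cell $\Delta$ and each $g\in G$, the graph of some bijection $\Delta\to g\Delta$ misses $N$. Then $N$ is closed.*

*(d) Let the points of $I\subseteq X$ lie in distinct fibers, no two of which meet a common minimal cell. If $J\subseteq X$ contains no cell, then $T(I\times J)$ is closed.*

*Proof:* (a) The complement is the union of the graphs of the elements $g$ with $gz\notin Z$. If $(u,gu)\in N(z,Z)$, then $Z\supseteq gG_u(z)=G_{gu}(gz)$.

(b) Let $(u,v)$ lie outside both sets. Suppose that no bijection $O(u)\to O(v)$ misses their union. By Hall's theorem, the union contains a rectangle $A\times A'\subseteq O(u)\times O(v)$ with $|A|+|A'|>|O(u)|$. The hypothesis forces this rectangle to lie in one of the two sets, which is then not closed.

(c) Let $(u,v)\notin N$, with $v=gu$, and let $O$ be an orbital. If $O(u)=\{\tau u\}$, we match $\tau u$ with $\tau v$. Otherwise choose a minimal cell $\Delta\subseteq O(u)$. For each $a\in G_u$, take a bijection $a\Delta\to ga\Delta$ missing $N$. Together these form a regular bipartite multigraph between $O(u)$ and $O(v)$, and König's theorem applies.

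(d) We verify the hypothesis of (c). If $\Delta$ misses $TI$, we use $g$. Otherwise $\Delta$ meets $[y]$ for exactly one $y\in I$, say in a point $\tau y$. The cell $g\Delta$ is not contained in $\tau J$, and the setwise stabilizer of $\Delta$ is transitive on $\Delta$. So we can change $g$, keeping $g\Delta$ fixed, to obtain $g\tau y\notin\tau J$. Then $gy\notin J$, and the graph of $g|_\Delta$ misses $T(I\times J)$. ∎

**Lemma 4.2.** *Let $\Delta=G_x(w)$ be a minimal cell and let $z\in X$. Then $G_p(z)\subseteq G_{xw}(z)$ for some $p\in\{x\}\cup\Delta$.*

*Proof:* Suppose not, and put $Z:=G_{xw}(z)$. The group $G_{xw}$ preserves $\{x\}\cup\Delta$ and is transitive on $Z$. Hence $Z$ contains no orbit of any $G_p$ with $p\in[x]\cup T\Delta$.

By Lemma 4.1(a), $N_2:=N(z,Z)$ has no column in $[x]\cup T\Delta$. It has no row in $[w]$, since such a row would give $|G_w(z)|\le|Z|$ and so $G_w(z)=Z$. On the other hand, $\Delta\setminus\{w\}$ contains no cell. Hence $N_1:=N(w,\Delta\setminus\{w\})$ has all its rows in $[w]$ and all its columns in $T\Delta$.

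By Lemma 4.1(b), $N_1\cup N_2$ is closed, and it omits $(x,x)$. Property (P) gives $g\in G_x$ with $gw\notin\Delta\setminus\{w\}$ and $gz\notin Z$. The first condition says that $g\in G_{xw}$, which contradicts the second. ∎

### 4.2. Lines

**Definition 4.3.** A **line** is a set $\ell$ of at least three fibers with the following property: whenever $u,w$ lie in distinct fibers of $\ell$, the cell $G_u(w)$ is minimal and meets exactly the fibers in $\ell\setminus\{[u]\}$. Distinct fibers on a common line are **collinear**.

By definition, two distinct fibers lie on at most one line.

**Proposition 4.4.** *If a minimal cell $\Delta=G_x(w)$ meets more than one fiber, then the set $\ell$ formed by these fibers and $[x]$ is a line.*

*Proof:* First, $G_w(x)$ is not $G_x$-invariant. Otherwise $G_xG_w\subseteq G_wG_x$, and taking inverses gives equality. Then $\Delta$ is $G_w$-invariant. For $w'\in\Delta\setminus[w]$, the cell $G_w(w')$ would lie in $\Delta\setminus\{w\}$, against minimality.

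Choose $z\in G_w(x)$ with $G_x(z)\not\subseteq G_w(x)$. Lemma 4.2 gives $p\in\{x\}\cup\Delta$ with
$$G_p(z)\subseteq G_{xw}(z)\subseteq G_w(x)\setminus\{x\}.$$
Here $p\ne x$ by the choice of $z$, and $p\notin[w]$ because $x\in G_w(z)$. The first inclusion means that $G_p\subseteq G_{xw}G_z$. Taking inverses gives $G_p\subseteq G_zG_{xw}$, so $G_p(w)\subseteq G_z(w)$. But $G_z(w)$ is a $G_w$-translate of $\Delta$, and is therefore minimal. Hence the cell $\Delta':=G_p(w)$ equals this translate.

Since $G_{xp}(w)\subseteq\Delta\setminus\{p\}$ and $|\Delta'|=|\Delta|$, the group $G_{xp}$ is intransitive on $\Delta'$. Let $y\in\Delta'$. Lemma 4.2, applied to $\Delta=G_x(p)$ and $y$, gives $q\in\{x\}\cup\Delta$ with
$$G_q(y)\subseteq G_{xp}(y)\subsetneq\Delta'.$$
By minimality $[y]=[q]$. Thus $\Delta'$ meets only fibers in $\ell\setminus\{[p]\}$. Being a translate of $\Delta$, it meets all of them.

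So $G_x$ and $G_p$ preserve $\ell$, and are transitive on $\ell\setminus\{[x]\}$ and $\ell\setminus\{[p]\}$ respectively. As $|\ell|\ge3$, they generate a group that is 2-transitive on $\ell$. Translating $\Delta$ by this group and by $T$ verifies Definition 4.3. ∎

### 4.3. Absence of Detours

Draw an **arc** $[u]\to[w]$ whenever $G_u(w)$ is a minimal cell. Call it **thin** if $G_u(w)\subseteq[w]$. By Proposition 4.4, every other arc lies on a line. Collinear fibers are joined by arcs in both directions.

Two arcs $[u]\to[w]$ and $[v]\to[w]$ are **equivalent** if they lie on the same line, or if both are thin and $G_u(w)=G_v(w)$. This is an equivalence relation on the arcs entering $[w]$, independent of the chosen representatives.

**Theorem 4.5.** *All arcs entering a given fiber are equivalent.*

*Proof:* Call a walk $f_0\to f_1\to\dots\to f_r$ a **detour** if $f_i\neq f_r$ for $i<r$, and $f_0\to f_r$ is an arc not equivalent to $f_{r-1}\to f_r$. We first show that no detour exists.

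Suppose otherwise, and take one of least length $r$. Then $r\ge2$, and minimality has two consequences.

(A) The walk $f_0,\dots,f_{r-1}$ is shortest among the walks that join its ends and avoid $f_r$. In particular the $f_i$ are distinct.

(B) There is no arc $f_i\to f_r$ with $0<i<r-1$. Such an arc would be equivalent both to $f_0\to f_r$ and to $f_{r-1}\to f_r$.

Choose $w_i\in f_i$. For $1\le i<r$, let $A_i$ be the set of fibers met by $G_{w_{i-1}}(w_i)$. Thus $A_i$ is either $\{f_i\}$ or a line with $f_{i-1}$ removed. Put $A_r:=\{f_r\}$.

*Step 1: the sets $A_i$ are pairwise disjoint, and no member of $A_i$ is collinear with a member of $A_j$ when $j\ge i+2$.*

Suppose that $f_r\in A_i$ with $i<r$. Then $f_{i-1}\to f_r$ and $f_i\to f_r$ are arcs on one line. By (B), $i-1=0$ and $i=r-1$. This contradicts the definition of a detour.

Suppose that $a\in A_i\cap A_{i+1}$ with $i+1<r$. Then $a\ne f_i$, so $f_{i-1},f_i,a$ lie on a line. Since $a\in A_{i+1}$, this line also contains $f_{i+1}$. The arc $f_{i-1}\to f_{i+1}$ contradicts (A).

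Suppose that $a\in A_i$ and $b\in A_j$ are equal or collinear, with $i+2\le j<r$. After deleting repetitions, $f_{i-1},a,b,f_j$ is a walk avoiding $f_r$. By (A), we have $j=i+2$, $a\ne b$, $b\ne f_j$, and $a$ is neither equal to nor collinear with $f_j$. So $b,f_{i+1},f_{i+2}$ lie on a line that omits $a$. Also $b\ne f_i$, again by (A). Then $a\to f_i\to f_{i+1}\to b$ is a detour, with its first step omitted if $a=f_i$. Its length is at most $3$, whereas $r>j\ge3$.

Finally, suppose that $a\in A_i$ is collinear with $f_r$, with $i\le r-2$. By (B), $a\ne f_i$, so $f_{i-1},f_i,a$ lie on a line. The walk $f_0,\dots,f_{i-1},a,f_r$ is too short to be a detour, so $a\to f_r$ is equivalent to $f_0\to f_r$. If $i=1$, this puts $f_r$ on the line through $f_0$ and $a$, so $f_r\in A_1$, which we have excluded. If $i\ge2$, then $a,f_i,\dots,f_r$ is a shorter detour.

*Step 2: a contradiction with (P).* Define
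$$Z_i:=G_{w_{i-1}}(w_i)\setminus\{w_i\}\quad(1\le i<r),\qquad Z_r:=G_{w_0}(w_r)\cap G_{w_{r-1}}(w_r).$$
Distinct lines share at most one fiber, so the inequivalence of the two arcs entering $f_r$ gives $Z_r\subseteq f_r$. It also shows that the two minimal cells defining $Z_r$ are different. Thus no $Z_i$ contains a cell, and $Z_i$ meets only fibers in $A_i$.

Let $I_1$ and $I_2$ consist of the points $w_i$, $1\le i\le r$, with $i$ odd and even respectively. Let $J_1$ and $J_2$ be the corresponding unions of the $Z_i$. Distinct fibers met by a minimal cell are collinear. By Step 1, a minimal cell therefore meets fibers from at most one $A_i$ of each parity. In particular $J_1$ and $J_2$ contain no cell, and Lemma 4.1(d) shows that $T(I_1\times J_1)$ and $T(I_2\times J_2)$ are closed.

These two sets share no row or column, since the $A_i$ are disjoint. Their union is closed and omits $(w_0,w_0)$. By (P), some $g\in G_{w_0}$ satisfies $gw_i\notin Z_i$ for all $i$. Inductively, $g$ fixes $w_1,\dots,w_{r-1}$. But then $gw_r\in Z_r$, a contradiction. Hence there are no detours.

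*Step 3: conclusion.* The digraph is finite and vertex-transitive. Every vertex reaches the same number of vertices, so reachability is symmetric. Fix a fiber $f$ with an entering arc. Choose $e$ in its component at the greatest distance $\rho$ from $f$. By transitivity, no distance in the component exceeds $\rho$.

Fix a shortest walk from $e$ to $f$, with last arc $b\to f$. For any arc $a\to f$, a shortest walk from $a$ to $e$ avoids $f$, since otherwise it would be longer than $\rho$. The concatenation of the two walks is not a detour. Therefore $a\to f$ is equivalent to $b\to f$. ∎

## 5. BUILDING ALL UNIVERSAL GROUPS

### 5.1. Towers

Consider a partition $\bar X$ of $X$, invariant under $G$ and $T$, whose blocks have at least two points. Write $\bar u$ for the block of $u$ and $\bar G$ for the group induced on $\bar X$. The **span** of a block $B$ is $TB$. The spans partition $X$.

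Let $K_B$ be the group of elements of $G$ that preserve $B$ and fix every point outside $TB$. Since these elements commute with $T$, they preserve every block, and $K_B$ depends only on $TB$.

**Definition 5.1.** The partition is **detachable** if one of the following holds:

(I) each block $B$ lies in a fiber, and $K_B$ is transitive on $B$;

(II) $K_B$ induces the full symmetric group on each block $B$.

The group on one point is a **tower of height $0$**. We call $G$ a **tower of height $h$** if it has a detachable partition for which $\bar G$ is a tower of height $h-1$.

Clearly $h\le\log_2n$. A detachable partition has two further properties.

(D1) Every $g\in G$ with $gB=B$ agrees on $TB$ with an element of $K_B$. Indeed, it agrees with such an element on $B$, and both commute with $T$.

(D2) If $u,w$ lie in different spans, the orbital of $(u,w)$ is the full preimage of the $\bar G$-orbital of $(\bar u,\bar w)$. Indeed, $K_{\bar u}\times K_{\bar w}$ is transitive on $\bar u\times\bar w$.

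**Proposition 5.2.** *A 2-closed transitive group with property (P) is a tower.*

*Proof:* We use induction on $n$, and assume $n>1$. If $G$ is regular, the partition $\{X\}$ is detachable. Otherwise there are cells. By Theorem 4.5, either all arcs are thin, or no arc is thin and each fiber lies on exactly one line.

*Step 1: partitions of type (I).* Put $C(w):=G_u(w)\cap[w]$, where $[u]\to[w]$ is an arc. This set does not depend on $u$. For thin arcs this is Theorem 4.5. For a line, $G_w$ permutes the possible fibers $[u]$ transitively and fixes $[w]$ pointwise. The sets $C(w)$ thus form a partition invariant under $G$ and $T$. Every minimal cell, and hence every cell, is a union of its blocks.

Suppose that the blocks have at least two points. Take a block $B$ and $g\in G$ with $gB=B$. Let $k$ equal $g$ on $TB$ and the identity elsewhere. For $z\notin TB$, each block in $TB$ lies in a single $G_z$-orbit. Hence $k$ preserves all orbitals, and $k\in G$ by 2-closedness. This gives (I).

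*Step 2: partitions of type (II).* Suppose instead that $|C(w)|=1$. Then every fiber lies on one line, with $m\ge3$ fibers. Every minimal cell has $m-1$ points, all in distinct fibers.

We claim that if $T\ne1$ and $u,v,w$ lie in distinct fibers of a line, then $Z:=G_{uv}(w)$ has $m-2$ points. Moving $w$ within its fiber, we may assume $w\in\Delta:=G_u(v)$, so that $Z\subseteq\Delta\setminus\{v\}$. Suppose that $|Z|\le m-3$, and put
$$N:=T\big(\{v\}\times(\Delta\setminus\{v\})\big)\cup T(\{w\}\times Z).$$
A minimal cell contains at most two rows of $N$: one with $m-2$ entries and one with at most $m-3$. It can therefore be matched greedily to any set of $m-1$ points while avoiding $N$. By Lemma 4.1(c), $N$ is closed.

Take $\tau\in T\setminus\{1\}$, so that $\Delta\cap\tau\Delta=\emptyset$. Apply (P) at the point $u$ to the rectangles $\{v\}\times(\Delta\setminus\{v\})$ and $\{\tau w\}\times\tau Z$. We obtain $g\in G_{uv}$ with $gw\notin Z$, which is absurd. The claim follows.

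Consequently, $G_u(w)$ and $G_v(w)$ have the same point in each fiber of the line other than $[u]$ and $[v]$. This is also true, trivially, when $T=1$. Hence the union $B(w)$ of the minimal cells through $w$ has exactly one point in each fiber of the line of $[w]$.

For each arc $[u]\to[w]$, the set $B(w)$ consists of $G_u(w)$ and one point of $[u]$, so it is $G_u$-invariant. Thus $B(aw)=aB(w)=B(w)$ for $a\in G_u$. It follows that the sets $B(w)$ form a partition invariant under $G$ and $T$. The minimal cells are the sets $B\setminus\{b\}$, and the stabilizer of a block $B$ is 2-transitive on $B$.

Let $z\notin TB$. Every $G_z$-orbit meeting $B$ is a cell, so it contains at least $m-1>m/2$ points of $B$. Hence $B$ lies in a single $G_z$-orbit, and so does each block $\tau B$.

Given a permutation $\sigma$ of $B$, define $k(\tau b):=\tau\sigma b$ on $TB$, and let $k$ fix all other points. This is well defined because $(\tau,b)\mapsto\tau b$ is injective. By 2-transitivity, $k$ agrees with an element of $G$ on any two points of $TB$. By the previous paragraph it preserves the orbitals of the remaining pairs. So $k\in G$, which gives (II).

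*Step 3: $\bar G$ is 2-closed.* The group $T$ acts on $\bar X$ and commutes with $\bar G$. A permutation $\bar\sigma$ preserving the orbitals of $\bar G$ therefore commutes with $T$. On the blocks of any one span, it agrees with some element of $G$. Patching these elements together gives a permutation $\sigma$ of $X$ that induces $\bar\sigma$. By (D2), $\sigma$ preserves all orbitals. Hence $\sigma\in G$ and $\bar\sigma\in\bar G$.

*Step 4: $\bar G$ has property (P).* Let $\bar N$ be closed for $\bar G$, let $N$ be its preimage, and let $(u,v)\notin N$. Take a $(\bar u,\bar v)$-matching $\bar\pi$ missing $\bar N$, and $g\in G$ with $gu=v$. They agree on the blocks in the span of $u$. Lift $\bar\pi$ to $X$, using $g$ on that span and arbitrary bijections on the other blocks. By (D2), the lift is a $(u,v)$-matching, and it misses $N$. So $N$ is closed. Property (P) for $\bar G$ now follows by pulling the two rectangles back to $X$.

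By induction, $\bar G$ is a tower. ∎

**Proposition 5.3.** *If $G$ is a tower of height $h$, then $\delta_{2h}=d$ on every $\Phi_c$.*

*Proof:* We show by induction on $h$ that, for every $R$ and every $(u,v)\in R^{(2h)}$, some $g\in G$ with $gu=v$ has its graph in $R$. Applied to the sublevel sets of $\delta_0$, this gives $d\le\delta_{2h}$. The case $h=0$ is clear.

First let $(u,v)\in R^{(2)}$, and take a $(u,v)$-matching $\pi$ with graph in $R^{(1)}$. It maps $\bar u$ onto $\bar v$. In both cases of Definition 5.1, it agrees on $\bar u$ with some $g\in G$. For $b\in\bar u$, the condition $(b,gb)\in R^{(1)}$ gives $(\tau b,g\tau b)\in R$ for all $\tau\in T$. We have proved:

(∗) if $(u,v)\in R^{(2)}$, some $g\in G$ with $gu=v$ has its graph over the span of $u$ contained in $R$.

Let $Q$ be the image of $R^{(2)}$ in $\bar X\times\bar X$. For each orbital $\bar O$ of $\bar G$, a $(u,v)$-matching induces a regular bipartite multigraph between $\bar O(\bar u)$ and $\bar O(\bar v)$. By König's theorem, the image of its graph contains the graph of a $(\bar u,\bar v)$-matching. Hence $R^{(2+t)}$ maps into $Q^{(t)}$ for every $t$.

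Now let $(u,v)\in R^{(2h)}$. By induction there is $g\in G$ with $g\bar u=\bar v$ and $(B,gB)\in Q$ for all blocks $B$. Choose one block $B$ in each span, with $\bar u$ among them. By (∗), there is $g_B\in G$ with $g_BB=gB$ whose graph over $TB$ lies in $R$, and we may take $g_{\bar u}u=v$. By (D1), $g^{-1}g_B$ agrees on $TB$ with some $k_B\in K_B$. The element $g\prod_Bk_B$ has the required properties. ∎

### 5.2. The Classification

The next definition and the proof that follows also involve intransitive groups. Definitions 2.5 and 3.2 apply to them unchanged.

**Definition 5.4.** Let $\mathcal W$ be the smallest class of finite permutation groups, up to permutation isomorphism, that contains the group on one point and is closed under the following operations:

(W1) forming the direct product $K_1\times K_2$, acting on the disjoint union of the two domains;

(W2) forming the wreath product $K\wr S_m$, $m\ge3$, acting on $m$ disjoint copies of the domain of $K$;

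(W3) replacing $K$ by a group $L\ge K$ on the same domain such that $L_y=K_y$ for every point $y$.

**Proposition 5.5.** *Every tower belongs to $\mathcal W$. For a group in $\mathcal W$, every bisimulation is a union of graphs of group elements.*

*Proof:* For the first assertion, let $G$ have a detachable partition with $\bar G\in\mathcal W$. Each $K_B$, acting on $TB$, lies in $\mathcal W$. Indeed, either it has trivial stabilizers and comes from a trivial group by (W3), or it is $S_m$ acting diagonally on copies of $B$ and comes from a trivial group by (W2).

Each group in a construction of $\bar G$ can be viewed as a subgroup $\bar V\le\bar G$ fixing all blocks outside its domain. The support of $\bar V$, meaning the set of blocks it moves, is $T$-invariant. Let $\bar Y$ be a non-empty $T$-invariant set of blocks containing this support, with union $Y$. Let $L(\bar V,\bar Y)$ be the group, acting on $Y$, of those elements of $G$ that fix $X\setminus Y$ pointwise and induce an element of $\bar V$. By (D1), it maps onto $\bar V$, and the kernel is the product of the groups $K_B$ over the spans in $Y$.

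We prove that $L(\bar V,\bar Y)\in\mathcal W$ by induction along the construction. This is clear when $\bar V$ is trivial. Enlarging $\bar Y$ only adds direct factors $K_B$, so we may take $\bar Y$ to be the support. Write $L:=L(\bar V,\bar Y)$.

If $\bar V=\bar V_1\times\bar V_2$, then $L$ is the direct product of the groups attached to the non-trivial factors and their supports.

If $\bar V$ comes from $\bar V_1$ by (W3), then $L(\bar V_1,\bar Y)$ contains every point stabilizer of $L$. So $L$ comes from it by (W3).

Let $\bar V=\bar V_1\wr S_m$ act on the copies $\bar Y_1,\dots,\bar Y_m$. Each copy is the intersection of the supports of two transpositions of $S_m$, so it is $T$-invariant. The group $L$ permutes the sets $Y_i$ as $S_m$ and contains $L_1:=L(\bar V_1,\bar Y_1)$. By (D1), an element of $L$ preserving $Y_1$ acts there as an element of $L_1$. Identifying the $Y_i$ through elements of $L$ embeds $L$ in $L_1\wr S_m$. The conjugates of $L_1$ generate the base group, so equality holds.

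Taking $\bar V=\bar G$ and $\bar Y=\bar X$ gives $G\in\mathcal W$.

For the second assertion, we check that each operation preserves the stated property. Let $R$ be a non-empty bisimulation.

(W1) Matchings preserve the two domains. So $R$ is the union of non-empty bisimulations for the two factors, and we combine one element from each.

(W2) The part $R_{ij}$ of $R$ that goes from copy $i$ to copy $j$ is a bisimulation for $K$. Let $(u,v)\in R_{ij}$. A $(u,v)$-matching in $R$ sends copy $i$ onto copy $j$ and induces a regular bipartite multigraph on the remaining copies. König's theorem gives $\sigma\in S_m$ with $\sigma i=j$ and all $R_{k,\sigma k}$ non-empty. Choose the graph of an element of $K$ in each of them, passing through $(u,v)$ when $k=i$.

(W3) Translating the second coordinate by an element of $L$, we may assume that the given pair of $R$ is $(x,x)$. Let $R':=\{(u,v)\in R:v\in Ku\}$. For $(u,v)\in R'$, every element of $L$ taking $u$ to $v$ lies in $K$. So a $(u,v)$-matching for $L$ with graph in $R$ is one for $K$ with graph in $R'$. Hence $R'$ is a bisimulation for $K$, and it contains the graph of an element of $K_x$. ∎

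**Theorem 5.6 (Classification Theorem).** *For a transitive group $G$ on $n$ points, the following are equivalent.*

1. *$G$ is universal: every GENEO on $[0,1]^X$ is a uniform limit of permutant networks.*
2. *For every $c$, elementary networks of depth at most $2\log_2n$ are dense in the GENEOs on $\Phi_c$.*
3. *Every bisimulation is a union of graphs of elements of $G$.*
4. *$G$ is a tower.*
5. *$G$ belongs to $\mathcal W$.*

*Moreover, if the 2-closure of $G$ is not in $\mathcal W$, some GENEO $F:\Phi\to\Phi$ satisfies $D(F,F')\ge1/4$ for every network $F'$.*

*Proof:* Propositions 3.4 and 5.2 give (1)⇒(4). Proposition 5.3, Remark 2.2 and Theorem 3.1 give (4)⇒(2), and (2)⇒(1) is immediate. Proposition 5.5 gives (4)⇒(5)⇒(3).

Condition (3) implies (P). It also implies 2-closedness, since the graph of a permutation preserving the orbitals is a bisimulation. So (3)⇒(4) by Proposition 5.2.

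Finally, a 2-closure outside $\mathcal W$ fails (P), by Propositions 5.2 and 5.5. Its GENEOs are GENEOs for $G$, and it has the same networks as $G$ by Proposition 2.4. The last assertion follows from Proposition 3.4. ∎

**Remark 5.7.** The obstruction survives a substantial relaxation of non-expansivity. For the GENEO $F$ in the last assertion, the signals of Proposition 3.4 give $D(F,\lambda F')\ge(2-\lambda)/4$ for every network $F'$ and every $0\le\lambda<2$.

## 6. MANY FAMILIAR SYMMETRY GROUPS ARE NOT UNIVERSAL

**Corollary 6.1.** *A primitive group on $n\ge2$ points is universal if and only if it is $S_n$ or is cyclic of prime order. Every universal group on at least two points has a non-identity element whose support lies in at most two fibers.*

*Proof:* For a primitive group, a detachable partition must be $\{X\}$. It has type (I) exactly when $G$ is regular, hence of prime order, and type (II) exactly when $G=S_n$. For the second assertion, take a non-identity element of $K_B$ in type (I), and an element of $K_B$ inducing a transposition on $B$ in type (II). ∎

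**Example 6.2.** Every regular group $L$ is universal, by (W3). If $K\in\mathcal W$, then $K\wr L\in\mathcal W$, by (W1) and (W3). So all iterated wreath products of regular and symmetric groups, in their imprimitive actions, are universal. The product action of $S_m\times L$ is universal too, since it arises from the diagonal action of $S_m$ by (W3).

The full isometry group of the cube acts on the vertices as $S_4\times C_2$, and is therefore universal. The rotation group, considered in Example 2.14 of Conti et al. (2022), is not. Its fibers are the antipodal pairs, while each non-identity rotation moves at least six vertices.

**Example 6.3.** The dihedral group of the $n$-gon is universal exactly for $n=3,4,6$. In these cases it is $S_3$, $C_2\wr C_2$ and $S_3\times C_2$. All other cases are excluded by Corollary 6.1, since the fibers have one point for odd $n$ and two for even $n$.

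On the pentagon $\mathbb Z_5$ the obstruction is explicit. Take
$$\varphi=(\tfrac12,1,0,\tfrac12,\tfrac12),\qquad\psi=(\tfrac12,0,\tfrac12,1,\tfrac12).$$
The only pairs with $|\varphi(u)-\psi(v)|>1/2$ are $(1,1)$ and $(2,3)$. They form a closed set, because they cannot block both bijections between two sets of size two. The graph of the identity contains the first pair, and that of the reflection fixing $0$ contains the second. Hence the GENEO $F_{\psi,0}$ separates the two signals at $0$ by $1$, while every network separates them there by at most $1/2$.

This failure is purely metric. The condition that $\delta_t=0$ for all $t$ is an equivalence relation on pointed signals, under which equivalent points have equivalent pairs of neighbors. Once an orientation is chosen, it propagates around the polygon and forces $d=0$. So networks distinguish all the pointed signals that GENEOs distinguish, but not always by the same margin.

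**Example 6.4.** The translation group of a periodic image $\mathbb Z_k^2$ is regular, hence universal. Now add the eight symmetries of the square, with $k\ge5$. The fibers have at most two points, and each non-identity element moves at least $k^2-2k>4$ points. The group is 2-closed, being the automorphism group of the periodic grid graph (Sabidussi, 1960). Hence the error $1/4$ cannot be avoided.

The same bound holds for $S_a\times S_b$ acting on the entries of an $a\times b$ matrix, with $a,b\ge3$. This group is 2-closed, has fibers of one point, and contains no transposition.

## 7. CONCLUSIONS

We have determined exactly when permutants and symmetric functions generate all the GENEOs of a finite transitive action by composition. Either logarithmic depth and order statistics suffice, or no choice of depth, width and symmetric functions does. In the second case the conjecture of Conti et al. (2022) is false. In the first we have proved it for networks, and we make no claim about a single operator $\mathcal S_H$.

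The negative result also covers every network whose hidden signals live on $X$ and whose layers are non-expansive equivariant affine maps or non-expansive pointwise activations. Outside $\mathcal W$, a universal architecture must therefore enlarge its hidden domains, use more than the multisets of values on the orbits of a stabilizer, or give up the non-expansivity of individual layers. It would be interesting to find the smallest hidden domains that restore universality for a given group, and to extend the classification to intransitive actions.

## REFERENCES

- Anil, C., Lucas, J., and Grosse, R. (2019). "Sorting out Lipschitz function approximation," in *International Conference on Machine Learning*.
- Beeri, C., Fagin, R., Maier, D., and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *J. ACM* 30, 479–513.
- Bergomi, M. G., Frosini, P., Giorgi, D., and Quercioli, N. (2019). Towards a topological-geometrical theory of group equivariant non-expansive operators for data analysis and machine learning. *Nat. Mach. Intell.* 1, 423–433.
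- Bocchi, G., Botteghi, S., Brasini, M., Frosini, P., and Quercioli, N. (2023). On the finite representation of linear group equivariant operators via permutant measures. *Ann. Math. Artif. Intell.* 91, 465–487.
- Böker, J., Levie, R., Huang, N., Villar, S., and Morris, C. (2023). Fine-grained expressivity of graph neural networks. *arXiv:2306.03698*.
- Camporesi, F., Frosini, P., and Quercioli, N. (2018). "On a new method to build group equivariant operators by means of permutants," in *Machine Learning and Knowledge Extraction (CD-MAKE)*, 265–272.
- Chuang, C.-Y., and Jegelka, S. (2022). "Tree mover's distance: bridging graph metrics and stability of graph neural networks," in *Advances in Neural Information Processing Systems*.
- Conti, F., Frosini, P., and Quercioli, N. (2022). On the construction of group equivariant non-expansive operators via permutants and symmetric functions. *Front. Artif. Intell.* 5:786091.
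- Conti, F., Frosini, P., and Quercioli, N. (2026). An algebraic representation theorem for linear GENEOs in machine learning. *arXiv:2601.03910*.
- Dixon, J. D., and Mortimer, B. (1996). *Permutation Groups*. New York, NY: Springer.
- Hella, L. (1996). Logical hierarchies in PTIME. *Inform. Comput.* 129, 1–19.
- Klavík, P., Knop, D., and Zeman, P. (2021). Graph isomorphism restricted by lists. *Theoret. Comput. Sci.* 860, 51–71.
- Ku, C. Y., and Wong, K. B. (2009). Group marriage problem. *arXiv:0912.4443*.
- Maron, H., Fetaya, E., Segol, N., and Lipman, Y. (2019). "On the universality of invariant networks," in *International Conference on Machine Learning*, 4363–4371.
- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.
- Pacini, M., Petrache, M., Lepri, B., Trivedi, S., and Walters, R. (2025). On universality of deep equivariant networks. *arXiv:2510.15814*.
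- Pál, A. (2026). A 2-closed permutation group with nonuniversal first-order invariant networks. *arXiv:2612.49868*.
- Ravanbakhsh, S. (2020). Universal equivariant multilayer perceptrons. *arXiv:2002.02912*.
- Sabidussi, G. (1960). Graph multiplication. *Math. Z.* 72, 446–457.
- Segol, N., and Lipman, Y. (2020). "On universal equivariant set networks," in *International Conference on Learning Representations*.
- Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* 7, 147–163.
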